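# A Short Proof of the Regret Bounds for Multi-fidelity Gaussian Process Bandit Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity bandit optimisation uses cheap, biased approximations to help maximise an expensive function. Kandasamy, Dasarathy, Oliva, Schneider and Póczos bounded the simple regret of their algorithm MF-GP-UCB in terms of the information gain of a small "good" set. Their proof treats finite and convex domains separately, and much of it consists of tail bounds on the number of expensive queries outside that set. We give one short proof for both kinds of domain. On the usual confidence event there are no such queries, except in a bounded number of initial rounds when the domain is convex. The rest is deterministic counting. We obtain the same regret bounds with the same confidence parameters, and no longer need to dilate the good set. The printed conditions on the capital contain errors. We give counterexamples to them and prove the theorems under corrected conditions.

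## 1. Introduction

An expensive function often comes with cheap substitutes. A model can be validated on part of its data, and a controller can be tested in simulation. The MF-GP-UCB algorithm of Kandasamy et al. (2019), henceforth [KDOSP], uses such substitutes to discard poor regions before paying for exact evaluations. Their main theorem has two versions, one for finite domains and one for compact convex domains. Both say that, given enough capital, the regret is governed by the part of the domain that the approximations cannot rule out.

The original proof allows expensive queries to stray from this good set and then shows that they rarely do. On a finite domain this takes two tail estimates for each arm. On a convex domain it takes a second discretisation, a tail estimate for each of its cells, an auxiliary sequence and a family of dilated sets. We show that all of these can be removed. **Our contributions** are:

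1. We prove both versions at once. The only probabilistic step is the standard confidence bound. Applying it at the fidelities that the algorithm *skips* locates each query directly.
2. We keep the original confidence parameters and regret constants. The dilation, the auxiliary sequence and the modification of the algorithm used for finite domains are no longer needed.
3. We correct the conditions on the capital, under which the printed theorems are false. On a finite domain the error is a rounding slip in one corner case. On a convex domain it lies in the conversion of a covering number into a volume. Our count of cheap queries is at most the one that [KDOSP] obtain before that conversion, and we also give valid volume bounds.

### Related Work

The closest work is [KDOSP] itself, which extends a two-fidelity analysis (Kandasamy et al., 2016a) and a study of $K$-armed bandits (Kandasamy et al., 2016b). We keep three of its ideas: passing from the conditioned prior to independent Gaussian processes, counting cheap queries cell by cell, and restricting the information gain to a subset. Our key inequality (Lemma 5) also appears in their Section 8.2, where it is applied only at the highest fidelity. The simplification comes from using it at the other fidelities.

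The confidence bound and the information gain argument are due to Srinivas et al. (2010). The variance estimates in Lemma 1 are also known. Upper bounds of this kind appear in [KDOSP] and in Lederer et al. (2019), and the lower bound is used, for example, by Li and Luo (2026).

Later analyses concern other models or algorithms. These include continuous fidelities (Kandasamy et al., 2017), comparison queries (Xu et al., 2019) and finitely many arms (Wang et al., 2023; Lu et al., 2026a). Lu et al. (2026b) analyse a similar threshold rule in a two-fidelity autoregressive model, where they count cheap queries through the information gain. Arguing on a single confidence event is common in the bandit literature, and we claim no novelty for that technique. We know of no earlier proof of the theorems of [KDOSP] along the present lines.

Section 2 sets up the problem and Section 3 recalls the algorithm. Section 4 states the theorems and compares them with the originals. Section 5 contains the proofs, which use no result of [KDOSP]. The counterexamples are in Appendix A.

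## 2. Problem Set Up

The domain $\mathcal X\subset[0,r]^d$ is either finite, or compact and convex. There are $M\ge2$ functions $f^{(1)},\dots,f^{(M)}$, called fidelities, and the target is $f_\star=\max_{\mathcal X}f^{(M)}$. A query at $x$ and fidelity $m$ costs $\lambda^{(m)}$, where $0<\lambda^{(1)}<\dots<\lambda^{(M)}$. It returns $f^{(m)}(x)$ plus independent $\mathcal N(0,\eta^2)$ noise, where $\eta>0$.

### 2.1 The Generative Process

Under $\mathbb P_{\rm gp}$, the fidelities are independent draws from $\mathcal{GP}(0,\kappa)$. Given $\zeta^{(1)}>\dots>\zeta^{(M)}=0$, the prior $\mathbb P$ is $\mathbb P_{\rm gp}$ conditioned on the event
$$\|f^{(M)}-f^{(m)}\|_\infty\le\zeta^{(m)}\quad\text{for all }m. \tag{1}$$
Let $\xi$ be the $\mathbb P_{\rm gp}$-probability of (1), which must be positive for the model to be defined. Then $\mathbb P(E)\le\mathbb P_{\rm gp}(E)/\xi$ for every event $E$.

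The kernel is stationary with $\kappa(x,x)=\kappa_0\in(0,1]$. This is the normalisation of Srinivas et al., which [KDOSP] use tacitly. On convex domains we also need their smoothness assumption.

**Assumption 1.** A draw $f\sim\mathcal{GP}(0,\kappa)$ is continuously differentiable on $[0,r]^d$. There are $a,b>0$ such that $\mathbb P_{\rm gp}(\sup_x|\partial f/\partial x_i|>J)\le ae^{-(J/b)^2}$ for all $J>0$ and $i\le d$.

This holds for the squared exponential (SE) kernel and for Matérn kernels of smoothness greater than 2 (Ghosal and Roy, 2006, Theorem 5).

### 2.2 Simple Regret

Let $(x_t,m_t)$ be the query in round $t$. For a capital $\Lambda\ge\lambda^{(M)}$, put
$$N=\max\Big\{n:\sum_{t\le n}\lambda^{(m_t)}\le\Lambda\Big\},\qquad S(\Lambda)=\min_{t\le N,\ m_t=M}\big(f_\star-f^{(M)}(x_t)\big),$$
where an empty minimum is $+\infty$. Write $n_\Lambda=\lfloor\Lambda/\lambda^{(M)}\rfloor$ and $\bar n_\Lambda=\lfloor\Lambda/\lambda^{(1)}\rfloor$. Note that $N\le\bar n_\Lambda$.

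### 2.3 Some Properties of GPs

Suppose that $f\sim\mathcal{GP}(0,\kappa)$ has noisy observations $Y$ at $z_1,\dots,z_s$. Put $K=(\kappa(z_i,z_j))_{i,j}$ and $k=(\kappa(x,z_i))_i$. The posterior of $f(x)$ is Gaussian, with mean $k^\top(K+\eta^2I)^{-1}Y$ and variance
$$\sigma^2(x\mid z_1,\dots,z_s)=\kappa_0-k^\top(K+\eta^2I)^{-1}k .$$
This variance is the least mean squared error of any predictor of $f(x)$ from $Y$. In particular, discarding observations cannot decrease it.

The *maximum information gain* of $A\subset\mathcal X$ is
$$\Psi_s(A)=\sup_{z_1,\dots,z_s\in A}\tfrac12\log\det(I+\eta^{-2}K).$$
Points may repeat, as the algorithm's queries do. It is nondecreasing in both $s$ and $A$. We also write
$$\varrho(x,x')=\mathbb E_{\rm gp}\big(f(x)-f(x')\big)^2=2\kappa_0-2\kappa(x,x'),\qquad C_1=\frac{8}{\log(1+\eta^{-2})}.$$
This is the constant $C_1$ in the proofs of [KDOSP]. Their theorem statements misprint $\eta^{-2}$ as $\eta^2$.

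**Lemma 1.** *For all $x\in\mathcal X$ and $z_1,\dots,z_s\in A\subset\mathcal X$:*

*(a) $\sigma^2(x\mid z_1,\dots,z_s)\ge(1/\kappa_0+s/\eta^2)^{-1}$, with equality if every $z_i=x$;*

*(b) $\sigma^2(x\mid z_1,\dots,z_s)\le\max_i\varrho(x,z_i)+\eta^2/s$ when $s\ge1$;*

*(c) $\sum_{j=1}^s\sigma^2(z_j\mid z_1,\dots,z_{j-1})\le C_1\Psi_s(A)/4$.*

These are deterministic statements about the kernel, so they apply to adaptively chosen points and to random sets $A$. We prove them in Section 5.1.2.

## 3. A Review of MF-GP-UCB

Let $\mu^{(m)}_{t-1}$ and $\sigma^{(m)}_{t-1}$ be the posterior mean and standard deviation computed from the fidelity $m$ observations before round $t$. Define
$$\varphi^{(m)}_t=\mu^{(m)}_{t-1}+\beta_t^{1/2}\sigma^{(m)}_{t-1}+\zeta^{(m)},\qquad \varphi_t=\min_m\varphi^{(m)}_t .$$
Given thresholds $\gamma^{(1)},\dots,\gamma^{(M-1)}>0$, round $t$ has two steps.

1. Choose $x_t\in\arg\max_{\mathcal X}\varphi_t$, breaking ties measurably. Put $w_t^{(m)}=\beta_t^{1/2}\sigma^{(m)}_{t-1}(x_t)$.
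2. Query $x_t$ at the least fidelity $m<M$ with $w^{(m)}_t\ge\gamma^{(m)}$. If there is none, query it at fidelity $M$.

For finite $\mathcal X$, [KDOSP] analyse a variant in which step 2 also stops at any fidelity where $x_t$ has not yet been queried. Our proof covers both rules.

Fix $\delta\in(0,1)$. We use the original confidence parameters. For finite $\mathcal X$,
$$\beta_t=2\log\frac{M|\mathcal X|\pi^2t^2}{3\xi\delta}. \tag{2}$$
For convex $\mathcal X$,
$$\beta_t=2\log\frac{M\pi^2t^2\,\tau_t^{\,d}}{2\xi\delta},\qquad \tau_t=t^2\max\{1,rdL\},\qquad L=b\sqrt{\log\frac{6Mad}{\xi\delta}}. \tag{3}$$

## 4. Theoretical Results

### 4.1 A Preview of the Argument

Define the gaps $\Delta^{(m)}(x)=f_\star-f^{(m)}(x)-\zeta^{(m)}$, and suppose for now that $M=2$ and $\mathcal X$ is finite. The usual optimism argument gives $\Delta^{(m)}(x_t)\le2w_t^{(m)}$ for *both* values of $m$, whichever fidelity is queried. An expensive query requires $w_t^{(1)}<\gamma^{(1)}$. It therefore satisfies $\Delta^{(1)}(x_t)<2\gamma^{(1)}$, which puts it in the good set. A cheap query requires a large variance, so it cannot be repeated often at one point. Hence most of the capital is spent on expensive queries in the good set.

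For general $M$, define
$$\mathcal A^{(m)}=\{x\in\mathcal X:\ \Delta^{(\ell)}(x)\le3\gamma^{(\ell)}\text{ for all }\ell<m\}.$$
Let $\mathcal G^{(m)}\subset\mathcal A^{(m)}$ be the same set with $5/2$ in place of $3$. The partition used in [KDOSP] is $\mathcal H^{(m)}=\mathcal A^{(m)}\setminus\mathcal A^{(m+1)}$ for $m<M$, together with the *good set* $\mathcal H^{(M)}=\mathcal A^{(M)}$. Put
$$v_m=(\gamma^{(m)})^2/\beta_{\bar n_\Lambda}.$$

For each kind of domain we will specify a number $t_0$ of initial rounds and a bound $Q_m$ on the remaining fidelity $m$ queries. The two conditions on the capital are then
$$\lambda^{(M)}\big(t_0+\tfrac12\big)+\sum_{m<M}\lambda^{(m)}Q_m\le\frac\Lambda2, \tag{4}$$
$$\lambda^{(M)}\big(t_0+\tfrac12\big)+\lambda^{(M)}\sum_{m<M}Q_m\le\frac\Lambda2. \tag{5}$$
Their left sides grow polylogarithmically in $\Lambda$, so both hold for all large $\Lambda$.

They correspond to the regimes "$\Lambda>\Lambda_1$" and "$\Lambda>\Lambda_2$" of [KDOSP]. There, $\Lambda_i$ is introduced as the least solution of an inequality, but the proofs use that inequality at $\Lambda$ itself. We state the hypothesis in the form in which it is used.

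### 4.2 Discrete $\mathcal X$

Set $t_0=0$ and $Q_m=|\mathcal G^{(m)}|\,\lceil\eta^2/v_m\rceil$.

**Theorem 2.** *Let $\mathcal X$ be finite, and run either version of MF-GP-UCB with (2). With $\mathbb P$-probability greater than $1-\delta$, every $\Lambda$ that satisfies (4) has*
$$S(\Lambda)\le\sqrt{\frac{2C_1\beta_{\bar n_\Lambda}\Psi_{n_\Lambda}(\mathcal H^{(M)})}{n_\Lambda}},$$
*and every $\Lambda$ that satisfies (5) has the same bound with $\beta_{2n_\Lambda}$ in place of $\beta_{\bar n_\Lambda}$.*

**Comparison with the original.** These are the two bounds of [KDOSP, Section 5.2]. Their conditions use the larger sets $\mathcal A^{(m)}$ in $Q_m$. In place of our term $\lambda^{(M)}/2$, they have $\sum_{m\ge2}\lambda^{(m)}|\mathcal H^{(m-1)}|$ in (4) and $\lambda^{(M)}|\mathcal X|$ in (5). So Theorem 2 always implies their second bound, and it implies their first whenever $\mathcal H^{(M-1)}\ne\emptyset$.

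The proof also shows that the term $\lambda^{(M)}/2$ can be dropped from (4) if the denominator $n_\Lambda$ is replaced by $2\lfloor n_\Lambda/2\rfloor$. This gives their first bound for every even $n_\Lambda$. The remaining case has $\mathcal H^{(M-1)}=\emptyset$ and $n_\Lambda$ odd, and there the printed statement can fail (Example A.1).

### 4.3 Continuous and Compact $\mathcal X$

Call round $t$ *early* if
$$t^4\beta_t<4\big(1/\kappa_0+(t-1)/\eta^2\big). \tag{6}$$
Let $t_0$ be the number of early rounds. It is finite, deterministic and independent of $\Lambda$.

Call a subset of $\mathcal X$ an *$m$-cell* if $\varrho(x,x')<v_m/2$ for any two of its points. Let $\Omega_m$ be the least number of $m$-cells that cover $\mathcal G^{(m)}$, and set $Q_m=\Omega_m\lceil2\eta^2/v_m\rceil$.

**Theorem 3.** *Let $\mathcal X$ be compact and convex, let Assumption 1 hold, and run MF-GP-UCB with (3). With $\mathbb P$-probability greater than $1-\delta$, every $\Lambda$ that satisfies (4) has*
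$$S(\Lambda)\le\sqrt{\frac{2C_1\beta_{\bar n_\Lambda}\Psi_{n_\Lambda}(\mathcal H^{(M)})}{n_\Lambda}}+\frac{\pi^2}{3n_\Lambda},$$
*and every $\Lambda$ that satisfies (5) has the same bound with $\beta_{2n_\Lambda}$ in place of $\beta_{\bar n_\Lambda}$.*

**Comparison with the original.** The theorem in [KDOSP, Section 5.3] differs in three ways.

*The good set.* Their bounds contain a dilation of $\mathcal H^{(M)}$, so ours are at least as strong.

*The auxiliary sequence.* In place of the constant $t_0+\frac12$, their conditions contain $\nu_{\bar n_\Lambda}$ for a sublinear sequence $\nu_n\to\infty$. Our term is thus eventually smaller. When $\kappa_0=1$ it is smaller wherever their proof applies, since that proof needs $\nu_n\ge\max\{1,(3\eta)^{-4/3}\}$. Indeed, $\beta_1>4$, so round 1 is not early. For $t\ge2$ we have $\beta_t>10$, so (6) forces $9t^4<4(t-1)/\eta^2\le t^2/\eta^2$. Hence $t_0+1\le\max\{1,(3\eta)^{-1}\}$.

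*The count of cheap queries.* The two kernels they treat satisfy $\varrho(x,x')<C\|x-x'\|_2^{1/p}$ for $x\ne x'$. For the SE kernel with bandwidth $h$, take $p=1/2$ and $C=\kappa_0/h^2$. For the Matérn kernel, take $p=1$ and let $C$ be twice the Lipschitz constant of its radial profile. Every subset of $\mathcal X$ of diameter at most
$$D_m=\big(v_m/(2C)\big)^p$$
is then an $m$-cell. So $Q_m$ is at most $\lceil2\eta^2/v_m\rceil$ times the covering number of $\mathcal A^{(m)}$ at radius $D_m/2$. This is the count derived in [KDOSP, Section 8.2], with a smaller set.

Their printed conditions replace this count by
$$C_\kappa\,\eta^2\,\beta_{\bar n_\Lambda}^{\,p+1}\,\frac{\operatorname{vol}(\mathcal B^{(m)})}{(\gamma^{(m)})^{2p}},\qquad C_\kappa=4d^{d/2}(2C)^{pd}, \tag{7}$$
for certain sets $\mathcal A^{(m)}\subset\mathcal B^{(m)}\subset\mathcal X$. With (7) the theorem is false (Example A.2). The next proposition gives valid volume bounds. It is not needed for Theorem 3.

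**Proposition 4.** *Let $0<D\le D_m$. Then $\Omega_m\le(\sqrt d/D)^d\,V_m$ in each of the following cases.*

*(a) $V_m$ is the volume of the $D$-neighbourhood of $\mathcal A^{(m)}$ in $\mathbb R^d$.*

*(b) $V_m=(4r)^d\operatorname{vol}(\mathcal A^{(m)})/\operatorname{vol}(\mathcal X)$. This case holds on the event of Theorem 3, provided that $\operatorname{vol}(\mathcal X)>0$, $D\le4r\sqrt d$, and $DL\sqrt d\le2\gamma^{(\ell)}$ for all $\ell<m$.*

Take $D=D_m$ and suppose that $v_m\le4\eta^2$, so that $\lceil2\eta^2/v_m\rceil\le4\eta^2/v_m$. We obtain the corrected form of (7), with the same $C_\kappa$:
$$Q_m\le C_\kappa\,\eta^2\,\beta_{\bar n_\Lambda}^{\,pd+1}\,\frac{V_m}{(\gamma^{(m)})^{2pd+2}}.$$

## 5. Proofs

**Roadmap:** Lemma 5 supplies one event, which does not depend on $\Lambda$. On that event we locate the queries, count the cheap ones, deduce that many are expensive, and average the regret over those.

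### 5.1 Discrete and Compact $\mathcal X$ Together

For finite $\mathcal X$, put $e_t=0$ and call no round early. For convex $\mathcal X$, put $e_t=t^{-2}$. The following lemma is proved in Section 5.1.1.

**Lemma 5.** *With $\mathbb P$-probability at least $1-5\delta/6$,*
$$\Delta^{(m)}(x_t)\le2w_t^{(m)}+e_t\qquad\text{for all }t\ge1\text{ and all }m\le M. \tag{8}$$
*For convex $\mathcal X$, every $f^{(m)}$ is also $L$-Lipschitz in $\|\cdot\|_1$ on this event.*

***Proof of Theorems 2 and 3.*** Assume (8), and fix $\Lambda$ satisfying (4). Note that (5) implies (4).

**Locating the queries.** Suppose that round $t$ is not early. Then $e_t\le w_t^{(\ell)}/2$ for every $\ell$. This is trivial for finite $\mathcal X$, and follows from Lemma 1(a) and the failure of (6) for convex $\mathcal X$. Each fidelity $\ell<m_t$ was skipped, so $w_t^{(\ell)}<\gamma^{(\ell)}$. By (8), $\Delta^{(\ell)}(x_t)<\frac52\gamma^{(\ell)}$. Thus
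$$x_t\in\mathcal G^{(m_t)}\quad\text{in every round that is not early.} \tag{9}$$

**Counting the cheap queries.** Consider a round $t\le\bar n_\Lambda$ with $m_t=m<M$. Suppose that $s\ge1$ earlier fidelity $m$ queries were made at $x_t$ (finite case), or in an $m$-cell containing $x_t$ (convex case). The selection rule gives $w_t^{(m)}\ge\gamma^{(m)}$. Discard all other observations, and apply the equality in Lemma 1(a) or the bound in Lemma 1(b), respectively:
$$v_m\le\sigma^{(m)}_{t-1}(x_t)^2<\begin{cases}\eta^2/s&\text{in the finite case,}\\ v_m/2+\eta^2/s&\text{in the convex case.}\end{cases}$$
So, up to round $\bar n_\Lambda$, a point receives at most $\lceil\eta^2/v_m\rceil$ fidelity $m$ queries, and a cell at most $\lceil2\eta^2/v_m\rceil$. By (9), at most $Q_m$ non-early rounds $t\le N$ use fidelity $m$.

**Counting the expensive queries.** Let $\mathcal T$ be the set of non-early rounds $t\le N$ with $m_t=M$, and let $T=|\mathcal T|\le n_\Lambda$. Less than $\lambda^{(M)}$ of the capital is unspent after round $N$. Hence, by (4),
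$$\Lambda-\lambda^{(M)}<\lambda^{(M)}(T+t_0)+\sum_{m<M}\lambda^{(m)}Q_m\le\lambda^{(M)}\big(T-\tfrac12\big)+\frac\Lambda2 .$$
So $2T+1>n_\Lambda$, and therefore $T\ge n_\Lambda/2$. (Without the term $\lambda^{(M)}/2$ in (4), we get $2T+2>n_\Lambda$, so $T\ge\lfloor n_\Lambda/2\rfloor$.)

If (5) holds, then also $N-T\le t_0+\sum_{m<M}Q_m\le\frac12(\Lambda/\lambda^{(M)}-1)<n_\Lambda$, so $N\le2n_\Lambda$.

**Bounding the regret.** By (9), $x_t\in\mathcal H^{(M)}$ for all $t\in\mathcal T$. Average (8) over $\mathcal T$ with $m=M$, and apply the Cauchy–Schwarz inequality. Then discard the observations outside $\mathcal T$ and apply Lemma 1(c):
$$S(\Lambda)\le\sqrt{\frac{4\beta_N}{T}\sum_{t\in\mathcal T}\sigma^{(M)}_{t-1}(x_t)^2}+\frac1T\sum_{t\ge1}e_t\le\sqrt{\frac{C_1\beta_N\Psi_{n_\Lambda}(\mathcal H^{(M)})}{T}}+\frac1T\sum_{t\ge1}e_t .$$
Here $T\ge n_\Lambda/2$, and $\sum_te_t$ is $0$ or $\pi^2/6$. The first bound of each theorem follows from $N\le\bar n_\Lambda$, and the second from $N\le2n_\Lambda$. ∎

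#### 5.1.1 Proof of Lemma 5

We first choose deterministic finite sets $F_t\subset\mathcal X$. For finite $\mathcal X$, take $F_t=\mathcal X$.

For convex $\mathcal X$, split $[0,r]^d$ into $\lfloor\tau_t\rfloor^d$ equal cubes, and let $F_t$ consist of the Euclidean projections of their centres onto $\mathcal X$. Projection does not increase distances, and $\lfloor\tau_t\rfloor\ge\tau_t/2$. So each point of $\mathcal X$ is within Euclidean distance $r\sqrt d/\tau_t$ of $F_t$, hence within $\ell_1$ distance $rd/\tau_t\le e_t/L$. By Assumption 1, all the fidelities are $L$-Lipschitz in $\|\cdot\|_1$, except with $\mathbb P_{\rm gp}$-probability at most $Mda\,e^{-(L/b)^2}=\xi\delta/6$.

Under $\mathbb P_{\rm gp}$, given the whole history before round $t$, the fidelities are independent Gaussian processes with means $\mu^{(m)}_{t-1}$ and standard deviations $\sigma^{(m)}_{t-1}$. This follows by induction: each query is determined by the history, and its answer involves only one fidelity and fresh noise. Since $x_t$ is also determined by the history, the Gaussian tail bound shows that each inequality
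$$|f^{(m)}(x)-\mu^{(m)}_{t-1}(x)|\le\beta_t^{1/2}\sigma^{(m)}_{t-1}(x),\qquad x\in F_t\cup\{x_t\},\ \ m\le M, \tag{10}$$
fails with $\mathbb P_{\rm gp}$-probability at most $e^{-\beta_t/2}$. In the finite and convex cases, respectively, these probabilities sum to at most
$$\sum_{t\ge1}M|\mathcal X|e^{-\beta_t/2}=\frac{\xi\delta}2\qquad\text{and}\qquad\sum_{t\ge1}2M\tau_t^{\,d}e^{-\beta_t/2}=\frac{2\xi\delta}3 .$$
Now divide by $\xi$. With $\mathbb P$-probability at least $1-5\delta/6$, we have (1), all of (10) and, in the convex case, the Lipschitz property.

On this event, choose $z\in F_t$ with $f^{(M)}(z)\ge f_\star-e_t$. By (1) and (10), $f^{(M)}(z)\le f^{(\ell)}(z)+\zeta^{(\ell)}\le\varphi_t^{(\ell)}(z)$ for every $\ell$. Hence, for every $m$,
$$f_\star-e_t\le\varphi_t(z)\le\varphi_t(x_t)\le\varphi^{(m)}_t(x_t)\le f^{(m)}(x_t)+\zeta^{(m)}+2w_t^{(m)} .$$
This is (8). ∎

#### 5.1.2 Proof of Lemma 1

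(a) The kernel matrix of $x,z_1,\dots,z_s$ is positive semidefinite. Hence $K\succeq kk^\top/\kappa_0$ and $\|k\|^2\le s\kappa_0^2$, with equality in both if every $z_i=x$. Therefore
$$\sigma^2(x\mid z_1,\dots,z_s)\ge\kappa_0-\frac{\|k\|^2}{\|k\|^2/\kappa_0+\eta^2}=\frac{\kappa_0^2\eta^2}{\|k\|^2+\kappa_0\eta^2}\ge\frac1{1/\kappa_0+s/\eta^2}.$$

(b) Predict $f(x)$ by the average of the observations. The mean squared error is
$$\mathbb E_{\rm gp}\Big(\frac1s\sum_i\big(f(x)-f(z_i)\big)\Big)^2+\frac{\eta^2}s\le\frac1s\sum_i\varrho(x,z_i)+\frac{\eta^2}s .$$

(c) Put $u_j=\sigma^2(z_j\mid z_1,\dots,z_{j-1})\in[0,1]$. Taking successive Schur complements gives $\det(I+\eta^{-2}K)=\prod_j(1+\eta^{-2}u_j)$. By concavity, $u_j\log(1+\eta^{-2})\le\log(1+\eta^{-2}u_j)$. Summing over $j$ gives $\log(1+\eta^{-2})\sum_ju_j\le2\Psi_s(A)$. ∎

The normalisation $\kappa_0\le1$ is used only in (c). For $\kappa_0>1$, the same proof gives both theorems with $C_1=8\kappa_0/\log(1+\kappa_0\eta^{-2})$.

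### 5.2 Proof of Proposition 4

(a) Tile $\mathbb R^d$ by cubes of side $D/\sqrt d$. Those that meet $\mathcal A^{(m)}$ lie in its $D$-neighbourhood, so there are at most $(\sqrt d/D)^dV_m$ of them. Their intersections with $\mathcal X$ are $m$-cells that cover $\mathcal G^{(m)}$.

(b) Let $\theta=D/(4r\sqrt d)\le1$. For $z\in\mathcal G^{(m)}$, the set $\mathcal X_z=z+\theta(\mathcal X-z)$ lies in $\mathcal X$ by convexity, and lies within Euclidean distance $D/4$ of $z$. For each $\ell<m$, the Lipschitz property in Lemma 5 gives $\Delta^{(\ell)}\le\frac52\gamma^{(\ell)}+DL\sqrt d/4\le3\gamma^{(\ell)}$ on $\mathcal X_z$. Hence $\mathcal X_z\subset\mathcal A^{(m)}$.

A maximal disjoint family of these sets therefore has at most $\operatorname{vol}(\mathcal A^{(m)})/(\theta^d\operatorname{vol}(\mathcal X))=(\sqrt d/D)^dV_m$ members. By maximality, the balls of radius $D/2$ about the corresponding points $z$ cover $\mathcal G^{(m)}$. Each ball meets $\mathcal X$ in an $m$-cell. ∎

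## 6. Conclusion

When MF-GP-UCB skips a fidelity, its confidence width there is small, and optimism then forces the gap at that fidelity to be small too. This observation replaces the tail estimates and dilations of the original analysis and treats both kinds of domain together. The regret bounds keep their constants, and hold under the corrected capital conditions (4) and (5).

## Appendix A. Counterexamples to the Printed Capital Conditions

In both examples $M=2$ and $\kappa_0=\eta=\lambda^{(1)}=1$. We write $\gamma=\gamma^{(1)}$, and fix $\zeta^{(1)}$ large enough that $\xi>0$. The printed bound is finite in each example, while $S(\Lambda)=+\infty$ with probability one.

**Example A.1 (rounding).** Let $\mathcal X$ be a single point, so that $\mathcal H^{(1)}=\emptyset$, and let $\gamma=1$. The first printed condition reads $\lceil\beta_{\lfloor\Lambda\rfloor}\rceil\le\Lambda/2$. It holds for all large $\Lambda$ and does not involve $\lambda^{(2)}$. Take $\Lambda=\lambda^{(2)}$ large, so that $n_\Lambda=1$. The first query is cheap because $\beta_1>1$. The remaining capital cannot pay for an expensive query, so $S(\Lambda)=+\infty$.

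**Example A.2 (volumes).** Let $\mathcal X=[0,1]$ with an SE kernel, $\lambda^{(2)}=2$ and $\nu_n=\sqrt n$. By (7), the left sides of both printed conditions are
$$O\big(\sqrt\Lambda+\gamma^{-1}\log^{3/2}\Lambda\big),$$
with a constant independent of $\gamma$. For small $\gamma$, both conditions therefore hold for every $\Lambda\ge\gamma^{-3/2}$. However, Lemma 1(a) gives $w_t^{(1)}\ge\sqrt{\beta_t/t}\ge\gamma$ for all $t\le\gamma^{-2}$. All these rounds are cheap, so $S(\Lambda)=+\infty$ for every $\Lambda\le\gamma^{-2}$.

Changing the exponents in (7) is not enough to repair the statement. For $\mathcal X=[0,1]\times\{0\}\subset[0,1]^2$, all the volumes in (7) vanish, and the printed conditions hold for every $\Lambda\ge16$. With either kernel, we still have $S(\Lambda)=+\infty$ for $\Lambda\le\gamma^{-2}$. This is why Proposition 4 either takes a neighbourhood in $\mathbb R^d$ or divides by $\operatorname{vol}(\mathcal X)$.
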